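\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}

\begin{document}

\title[Sup-Norm Bound for the Segal-Bargmann Neural Operator]{A Short Proof of the Sup-Norm Bound for the Segal-Bargmann Neural Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the $L^{-1/2}$ sup-norm error bound of Xu, Castrill\'on-Cand\'as, Kon and Bai for the Segal-Bargmann neural operator with $L$ complex sampling points. The proof consists of one second-moment computation and the choice of a matrix, and uses no universal approximation theorem. It covers finite Hermite expansions and, with the original truncation term, Hermite-Sobolev inputs. The printed statements need corrections, which we justify by examples. In particular, the truncation term cannot in general be absorbed into $O(L^{-1/2})$. For each input of smoothness greater than $3n/2$ on $\R^n$, a different sampling law restores that rate.
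\end{abstract}
\maketitle

\section{Introduction}
Let $\calL$ be a differential operator on $\R^n$ with solution operator $T=\calL^{-1}$. The Segal-Bargmann neural operator of Xu, Castrill\'on-Cand\'as, Kon and Bai \cite{XCKB} uses $N$ observations of a function $f$ to estimate its Segal-Bargmann transform at $L$ random points of $\C^n$, called probes. It averages these estimates into an element $\hat f$ of the span $V$ of $M$ Hermite functions, and then applies a neural operator $G$. This article concerns the following question.
\medskip

{\bf Question}: What is needed to prove that $G\hat f$ approximates the solution $Tf$ uniformly on $\R^n$ at the rate $L^{-1/2}$?
\medskip

The main theorem of \cite{XCKB}, Theorem 5.4 there, treats $f\in V$ ({\it Assumption A}) with unbiased, uncorrelated estimates at the probes ({\it Assumption B}). It bounds the expected uniform error by
\begin{equation}\label{printed}
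D\left(\epsilon+C_{\tilde G,\calK}\sqrt{\frac{(M-1)\|f\|_2^2+M\|f\|_\infty^2}{L}}\right).
\end{equation}
Here $\epsilon>0$ is arbitrary, $D>0$ is a factor depending only on $V$, and $C_{\tilde G,\calK}$ is a Lipschitz constant of the solution operator on the input class $\calK$. Theorem 5.5 there removes Assumption A at the cost of a truncation term. The argument combines a random-matrix decomposition of $\hat f-f$, sup-norm asymptotics of Hermite functions, and a universal approximation theorem for operators.

We need none of these three tools. Our contributions are as follows.

(a) The error $\hat f-f$ is an average of $L$ orthogonal random vectors, which gives the square root in \eqref{printed}. The restriction of $T$ to $V$ is determined by $M$ functions, and approximating each of them uniformly gives a matrix that serves as the network. These two observations prove Theorem \ref{main}.

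(b) Summing over a basis of $V$ puts the supremum over $f$ inside the expectation. This form is stated in \cite{XCKB}, but the sampling estimate there treats one $f$ at a time. We also obtain constants independent of the dimension, and an extension to nonlinear equations.

(c) The printed statements cannot be taken literally, and we prove them with the following corrections. They ask for a compact set $\calK$ containing the vector space $V$, and there is no such set; we use balls of arbitrary radius. Their supremum over the probe locations must be removed, leaving the expectation over the probes. The constant $C_{\tilde G,\calK}$ must be large enough to control $T$ in the sup norm. Finally, the concluding $O(L^{-1/2})$ assertion of \cite[Theorem 5.5]{XCKB} is false, so there we prove the inequality with its truncation term.
\medskip

In \S2 we describe the earlier work that we draw on. We fix notation in \S3 and describe the method in \S4. The proof is in \S5.1 and \S5.2, and the nonlinear extension is in \S5.3. The counterexamples behind (c) are in \S6. The Appendix proves a substitute for the false assertion.

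\section{Related Work in Sampling and Operator Learning}
The encoder, the two assumptions and the form of the estimates are due to \cite{XCKB}, which contains the only earlier argument for the theorem that we know. Our tools are standard.

\subsection{Christoffel sampling}
The law of the probes is that of Cohen and Migliorati \cite{CM}. With exact data, the encoder is the quasi-projection studied by Gruhlke, Nouy and Trunschke \cite{GNT}, whose variance bound already has the factor $(M-1)/L$. Lemma \ref{variance} is this computation with noise included.

\subsection{Monte Carlo approximation}
Levie and Avron \cite{LA} analyze synthesis from random points of phase space, and Parhi and Unser \cite{PU} obtain dimension-free rates in modulation spaces. The Appendix is in the same spirit. Kunsch \cite{Kunsch} compares random and deterministic methods for uniform approximation. The trace argument in \S6.3 is the classical lower bound for recovering a Euclidean ball in the maximum norm, associated with Stechkin and Smolyak; see \cite[Example 2.2]{Kunsch}.

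\subsection{Neural operators}
Universal approximation of operators goes back to Chen and Chen \cite{CC}. For nonlinear equations we use instead the ReLU hat functions of Yarotsky \cite{Yarotsky} and a clipping layer. Clipping is also used to remove compactness assumptions by Lanthaler, Mishra and Karniadakis \cite{LMK}.

\section{The Segal-Bargmann Transform}
We recall classical facts from \cite[Chapter 1]{Folland}. Fix $a>0$. We write $\calC_0$ for the real continuous functions on $\R^n$ that vanish at infinity.

\begin{definition}
The Segal-Bargmann transform is $\calB_af(z)=\int_{\R^n}A_a(z,x)f(x)\,dx$, where
\[
A_a(z,x)=(2a/\pi)^{n/4}e^{-az\cdot z/2-a|x|^2+2az\cdot x}.
\]
We denote by $\mu$ the probability measure on $\C^n$ with density $(a/\pi)^ne^{-a|z|^2}$.
\end{definition}

The Hermite functions $h_\beta=h_\beta^a$, $\beta\in\mathbb N_0^n$, form a real orthonormal basis of $L^2(\R^n)$. They are eigenfunctions of $H_a=-\Delta+4a^2|x|^2$ with eigenvalues $\lambda_\beta=4a|\beta|+2an$. The transform sends $h_\beta$ to $e_\beta(z)=\sqrt{a^{|\beta|}/\beta!}\,z^\beta$, and these monomials are orthonormal in $L^2(\mu)$.

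\begin{definition}
For $r\geq0$, the Hermite-Sobolev space $\calH_a^r$ consists of the real functions $g=\sum c_\beta h_\beta$ with $\|g\|_{(r)}^2:=\sum(1+\lambda_\beta)^r|c_\beta|^2<\infty$. We use the same norm for complex coefficients.
\end{definition}

Thus $\|\cdot\|_{(0)}=\|\cdot\|_2$. For $r>n/2$ we have the Sobolev inequality
\begin{equation}\label{sobolev}
\|g\|_\infty\leq S_r\|g\|_{(r)},\qquad S_r^2=(4\pi)^{-n/2}\frac{\Gamma(r-n/2)}{\Gamma(r)}.
\end{equation}
The constant comes from the usual heat-kernel argument, as it does in \cite{XCKB}. Mehler's formula gives $\sum e^{-t\lambda_\beta}h_\beta(x)^2\leq(a/(\pi\sinh4at))^{n/2}\leq(4\pi t)^{-n/2}$. Integration against $t^{r-1}e^{-t}dt/\Gamma(r)$ yields $\sum(1+\lambda_\beta)^{-r}h_\beta(x)^2\leq S_r^2$, and Cauchy-Schwarz gives \eqref{sobolev}.

In particular $\calH_a^r\subset\calC_0$. Since $\calH_a^r$ contains all test functions, finite Hermite sums are dense in $\calC_0$.

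\section{The Encoder and the Neural Operator}
Fix $\Lambda\subset\mathbb N_0^n$ with $M\geq1$ elements. Let $V$ be the real span of $\{h_\beta\}_{\beta\in\Lambda}$, let $P$ be the orthogonal projection onto $V$, and put $V(R)=\{g\in V:\|g\|_2\leq R\}$. Orthonormality of the $e_\beta$ gives
\begin{equation}\label{reproduce}
g=\int_{\C^n}\calB_ag(z)\,\phi(z)\,d\mu(z)\quad(g\in V),\qquad\text{where}\quad\phi(z)=\sum_{\beta\in\Lambda}\overline{e_\beta(z)}\,h_\beta.
\end{equation}
The encoder of \cite[\S5]{XCKB} is importance sampling of this integral.
\medskip

{\it Step 1: The probes.} Put $q(z)=M/\|\phi(z)\|_2^2$, which is finite almost everywhere. Draw $Z=(Z_1,\dots,Z_L)$ independently from the probability measure $d\rho=d\mu/q$.
\medskip

{\it Step 2: The encoder.} Given observation points $X_i$ and weights $w_{li}$, both possibly random, set
\begin{equation}\label{encoder}
Y_l(g)=\frac1N\sum_{i=1}^Nw_{li}A_a(Z_l,X_i)g(X_i),\qquad
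\hat g=\operatorname{Re}\frac1L\sum_{l=1}^Lq(Z_l)Y_l(g)\phi(Z_l).
\end{equation}
The same points and weights serve all inputs, so $g\mapsto\hat g$ is a random linear map on $V$. Taking the real part may be regarded as the first operation of the network. For $f\notin V$ we put $\hat f=\widehat{Pf}$, as in the proof of \cite[Theorem 5.5]{XCKB}.
\medskip

{\it Step 3: The neural operator.} A neural operator $G$ applies a ReLU network to the $M$ Hermite coefficients of its input, and returns a finite Hermite sum with the outputs as coefficients. On the Bargmann-Fock space, $\calB_aG\calB_a^{-1}$ is the same network acting on coefficients in the basis $e_\beta$. Every linear map from $V$ to finite Hermite sums is a neural operator with $2M$ hidden units, because $y=y_+-(-y)_+$.

\section{$L^\infty$-Convergence and the Role of the Dimension}
The two hypotheses of \cite{XCKB} are the following.
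\medskip

{\bf Assumption A}: The input $f$ belongs to $V$.
\medskip

{\bf Assumption B} (for $g\in V$): There is a constant $\sigma(g)$ such that the errors $\eta_l=\calB_ag(Z_l)-Y_l(g)$ satisfy
\[
\E[\eta_l\mid Z]=0,\qquad\E[\eta_l\bar\eta_m\mid Z]=0\quad(l\neq m),\qquad\E[|\eta_l|^2\mid Z]\leq\sigma(g)^2.
\]

We write
\[
\delta_L(g)=\sqrt{\frac{(M-1)\|g\|_2^2+M\sigma(g)^2}{L}}.
\]
The theorems of \cite{XCKB} take $\sigma(g)=\|g\|_\infty$, which makes this the square root in \eqref{printed}.

\subsection{The Sampling Error}
\begin{lemma}\label{variance}
If Assumption B holds for $g\in V$, then $\E\|\hat g-g\|_2^2\leq\delta_L(g)^2$.
\end{lemma}
\begin{proof}
Let $F=\calB_ag$ and $\xi_l=q(Z_l)Y_l(g)\phi(Z_l)$. Given $Z$, the $\xi_l$ are uncorrelated with means $q(Z_l)F(Z_l)\phi(Z_l)$. These means are independent, and each has expectation $g$ by \eqref{reproduce}. Hence the vectors $\xi_l-g$ are centered and pairwise uncorrelated. Taking real parts does not increase norms, so for every $r\geq0$,
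\begin{equation}\label{second}
\E\|\hat g-g\|_{(r)}^2\leq\frac1{L^2}\sum_{l=1}^L\left(\E\|\xi_l\|_{(r)}^2-\|g\|_{(r)}^2\right)
\leq\frac1L\left(\int q\|\phi\|_{(r)}^2\left(|F|^2+\sigma(g)^2\right)d\mu-\|g\|_{(r)}^2\right).
\end{equation}
Take $r=0$ and use $q\|\phi\|_2^2=M$ and $\int|F|^2d\mu=\|g\|_2^2$.
\end{proof}

\subsection{The Error in the Solution}
Here $T$ is linear, as in \cite[\S5.2]{XCKB}.

\begin{lemma}\label{network}
Let $r\geq0$, and let $T:V\to\calC_0$ satisfy $\|Tg\|_\infty\leq\kappa\|g\|_{(r)}$. For any $\epsilon,R>0$ there is a neural operator $G$ such that
\begin{equation}\label{stable}
\|Tg-Gg'\|_\infty\leq\epsilon+\kappa\|g-g'\|_{(r)}\qquad\text{for all }g,g'\in V\text{ with }\|g\|_{(r)}\leq R.
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta=\epsilon/(2R)$, and take operator norms from $(V,\|\cdot\|_{(r)})$ to $\calC_0$. Replacing each $Th_\beta$, $\beta\in\Lambda$, by a sufficiently close finite Hermite sum gives a linear map $G_0$ with $\|G_0-T\|\leq\theta$. Then $G=\frac{\kappa}{\kappa+\theta}G_0$ satisfies $\|G\|\leq\kappa$ and $\|G-T\|\leq2\theta$. Now write $Tg-Gg'=(T-G)g+G(g-g')$.
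\end{proof}

\begin{theorem}\label{main}
Let $T$ be linear with $TV\subset\calC_0$, and put $\kappa=\max_{g\in V(1)}\|Tg\|_\infty<\infty$. For any $\epsilon,R>0$ there is a neural operator $G$, depending only on $T,V,\epsilon,R$, with the following properties.

{\rm(i)} If Assumption B holds for $f\in V(R)$, then
\[
\E\|Tf-G\hat f\|_\infty\leq\epsilon+\kappa\,\delta_L(f).
\]

{\rm(ii)} If Assumption B holds for every $f\in V(R)$, then
\begin{equation}\label{uniform}
\E\sup_{f\in V(R)}\|Tf-G\hat f\|_\infty\leq\epsilon+\kappa\sqrt M\sup_{f\in V(R)}\delta_L(f).
\end{equation}

{\rm(iii)} Let $s\geq s_0>n/2$, let $T$ be bounded on $\calH_a^{s_0}$ with norm $\|T\|$, and let $\Lambda$ contain every $\beta$ with $|\beta|\leq M_0$. Put
\[
\tau=(1+2a(2M_0+n))^{-(s-s_0)/2}S_{s_0}\|T\|.
\]
If $\|f\|_{(s)}\leq R$ and Assumption B holds for $Pf$, then
\[
\E\|Tf-G\hat f\|_\infty\leq\epsilon+\kappa\,\delta_L(Pf)+\tau\|f\|_{(s)}.
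\]
Under the hypothesis of {\rm(ii)}, $\E\sup_{\|f\|_{(s)}\leq R}\|Tf-G\hat f\|_\infty$ is at most the right side of \eqref{uniform} plus $\tau R$.

In particular, for $\sigma(f)=\|f\|_\infty$ and $\epsilon=L^{-1/2}$, the errors in {\rm(i)} and {\rm(ii)} are $O(L^{-1/2})$ in every dimension, uniformly in $N$.
\end{theorem}
\begin{proof}
Take $G$ from Lemma \ref{network} with $r=0$. Part (i) follows from \eqref{stable}, Lemma \ref{variance} and Jensen's inequality.

For (ii), put $g_\beta=Rh_\beta$. Since $f\mapsto\hat f-f$ is linear, Cauchy-Schwarz gives
\[
\sup_{f\in V(R)}\|\hat f-f\|_2^2\leq\sum_{\beta\in\Lambda}\|\hat g_\beta-g_\beta\|_2^2.
\]
By Lemma \ref{variance}, the sum has expectation at most $M\sup_{V(R)}\delta_L^2$. Apply \eqref{stable} as before.

For (iii), inequality \eqref{sobolev} and the definition of the norms give
\begin{equation}\label{tail}
\|Tf-TPf\|_\infty\leq S_{s_0}\|T\|\,\|f-Pf\|_{(s_0)}\leq\tau\|f\|_{(s)}.
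\end{equation}
Add this to (i) or (ii), applied to $Pf\in V(R)$.
\end{proof}

\begin{remark}
In \cite[Theorem 5.4]{XCKB} the solutions lie in $\calH_a^s$ with $s>n/2+2$, which implies $TV\subset\calC_0$. Part (i), with $D\epsilon$ in place of $\epsilon$, gives \eqref{printed} for any $C_{\tilde G,\calK}\geq\kappa/D$. Part (ii) gives it with both sides maximized over $\calK=V(R)$, for any $C_{\tilde G,\calK}\geq\kappa\sqrt M/D$.

In the same way, (iii) gives the inequality of \cite[Theorem 5.5]{XCKB}, because $\|Pf\|_2\leq\|f\|_2$ and $\|Pf\|_\infty^2\leq C_M\|f\|_\infty^2$ with $C_M=\|P\|_{L^\infty\to L^\infty}^2$. The truncation term is the printed one, with the unspecified norm of $\calL^{-1}$ taken on $\calH_a^{s_0}$. By interpolation, this is at most the larger of its norms on $L^2$ and $\calH_a^s$.

The bounds for a single $f$ use only the moment conditions on the numbers $Y_l$. They remain valid if these numbers are computed in another way, for instance from the values of $f$ instead of $Pf$, as long as those conditions hold.
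\end{remark}

A small value of $a$ also removes the dimension from the constant, given a bound on $T$. As in \cite{XCKB}, this is an effect of scaling. Since $V$ depends on $a$, the parameter is chosen before the input class.

\begin{corollary}\label{dimension}
In Theorem \ref{main}{\rm(ii)}, take $\sigma(f)=\|f\|_\infty$ and $\epsilon=RL^{-1/2}$.

{\rm(i)} If $T$ has norm at most $\ell$ on $\calC_0$, and $a$ is small enough in terms of $\Lambda$, then the left side of \eqref{uniform} is at most $(1+\ell)RL^{-1/2}$.

{\rm(ii)} If $T$ has norm at most $\ell$ on $\calH_a^s$, where $s\geq n/2+2$, and $a$ is so small that $\lambda_\beta\leq1/s$ on $\Lambda$, then it is at most $(1+2\ell M)RL^{-1/2}$.
\end{corollary}
\begin{proof}
Let $\nu=\max_{V(1)}\|g\|_\infty$, so that $\delta_L^2\leq R^2(M-1+M\nu^2)/L$ on $V(R)$. Since $h_\beta^a(x)=a^{n/4}h_\beta^1(\sqrt a\,x)$, the number $\nu$ is proportional to $a^{n/4}$. In (i), choose $a$ with $\nu\leq1/M$. Then $\kappa\leq\ell/M$ and $\delta_L\leq R\sqrt{M/L}$.

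In (ii), we have $\|g\|_{(s)}\leq\sqrt e\,\|g\|_2$ on $V$ and $S_s\leq(4\pi)^{-n/4}<1/\sqrt e$. Hence $\nu\leq1$, $\kappa\leq\ell$ and $\delta_L\leq R\sqrt{2M/L}$.
\end{proof}

For example, $\calL=1-\Delta$ satisfies (i) with $\ell=1$ in every dimension, by the maximum principle.

\subsection{Nonlinear Equations}
Only the construction of the network has to change.

\begin{proposition}
Let $Q\subset V$ be the cube of functions with coefficients in $[-R,R]$. Suppose that $T:Q\to\calC_0$ satisfies $\|Tg-Tg'\|_\infty\leq\kappa\|g-g'\|_2$. Then the conclusions of Theorem \ref{main} hold for this $R$ and $\kappa$, where in {\rm(iii)} $T$ is assumed Lipschitz on $\calH_a^{s_0}$ with constant $\|T\|$.
\end{proposition}
\begin{proof}
It suffices to prove \eqref{stable} with $r=0$. The nearest-point map $c:V\to Q$ is the ReLU layer $y\mapsto(y+R)_+-(y-R)_+-R$ in each coordinate. Take a regular grid $\{g_j\}$ on $Q$ of mesh $\theta$, with $\kappa\theta\sqrt M\leq\epsilon/2$. The hat functions $\psi_j$ of its standard triangulation are ReLU networks \cite[\S4.2]{Yarotsky}. They are nonnegative and sum to one on $Q$, and $\psi_j$ is supported within distance $\theta\sqrt M$ of $g_j$.

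Choose finite Hermite sums $p_j$ with $\|p_j-Tg_j\|_\infty\leq\epsilon/2$, and put $Gg'=\sum_j\psi_j(c(g'))p_j$. For $g\in V(R)$, every $p_j$ with nonzero weight satisfies
\[
\|Tg-p_j\|_\infty\leq\epsilon+\kappa\|g-c(g')\|_2\leq\epsilon+\kappa\|g-g'\|_2.
\]
Their convex combination $Gg'$ satisfies the same bound.
\end{proof}

\section{Counterexamples to the Literal Statements}
The three examples share one observation. If all the numbers $Y_l$ vanish for $f$, then $f$ and $-f$ have the same encoding, so any $G$ has error at least $\|Tf\|_\infty$ on one of them.

Assumption B can always be met on $V$ with $\eta_l=0$. Indeed, choose $N=M$ points whose evaluations determine the elements of $V$. Then $\calB_ag(Z_l)$ is a linear combination of these evaluations, and it has the form \eqref{encoder} because $A_a$ has no zeros. We call this exact data.

\subsection{The supremum over the probes}
Let $M\geq3$, use exact data, and place all probes at one point $z$. The real-linear map $f\mapsto\calB_af(z)\in\C$ vanishes at some nonzero $f\in V(R)$. The worst error over inputs and probe locations is therefore at least $\|Tf\|_\infty>0$ for every $L$.

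\subsection{The $L^2$ Lipschitz constant}
Let $n=1$, $a=\pi/2$ and $\Lambda=\{0\}$, so that $h_0(0)=\|h_0\|_\infty=1$. Let $X_1$ be uniform on $[0,1]$, with binary digits $b_l$, and choose the weights so that $Y_l(f)=2b_lf(X_1)/h_0(X_1)$. Assumption B holds on $V$ with $\sigma(f)=\|f\|_\infty$, and all $Y_l$ vanish with probability $2^{-L}$.

Let $\calL u=(1+H_a)(u/m)$, where $m-1$ is a nonnegative test function with $\|m-1\|_2\leq1$. Then $T=m(1+H_a)^{-1}$ has norm at most $1+S_2=3/2$ on $L^2$, by \eqref{sobolev}. For one of the inputs $\pm h_0$, the expected error is at least $2^{-L}m(0)/(1+\pi)$. Since $m(0)$ can be arbitrarily large, \eqref{printed} fails if $C_{\tilde G,\calK}$ is taken to be the $L^2$ operator norm.

\subsection{The rate without Assumption A}
For fixed $V$, the inputs $\pm h_\gamma$ with $\gamma\notin\Lambda$ show that the error need not tend to zero. Letting $a,\Lambda,N,G$ and the sampling law depend on $L$ does not rescue the assertion either.

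Take $n=10$ and $s=s_0=8>n/2+2$. Let $\calL=1-\Delta$, whose inverse is bounded on $\calH_a^8$. Fix a test function $b$ supported in $(-\frac12,\frac12)^{10}$ with $b(0)=1$. For integers $k\geq1$ and vectors $t\in\R^{k^{20}}$ of Euclidean norm at most one, put
\[
u_{k,t}(x)=k^{-5}\sum_{j\in\{1,\dots,k^2\}^{10}}t_j\,b(kx-j),\qquad f_{k,t}=\calL u_{k,t}.
\]
The summands have disjoint supports on which $|x|=O(k)$. Hence $\|x^\alpha\partial^\gamma u_{k,t}\|_2=O(k^{|\alpha|+|\gamma|-10})$. The operator $(1+H_a)^4\calL$ involves only terms with $|\alpha|+|\gamma|\leq10$, so the set $\calK$ of all $f_{k,t}$ is bounded in $\calH_a^8$ for each $a$. It is compact in $L^2$, since $\|f_{k,t}\|_2=O(k^{-8})$.

Let $k=\lceil(4L)^{1/20}\rceil$ and fix any realization of the encoder, for instance with exact data. The map $t\mapsto(Y_1,\dots,Y_L)$ is linear, of real rank at most $2L\leq k^{20}/2$. The orthogonal projection onto its kernel thus has a diagonal entry at least $1/2$, say the $j$th. Its $j$th column $t$ lies in the kernel and satisfies $|t|\leq1$ and $t_j\geq1/2$. Therefore
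\[
\sup_{f\in\calK}\|Tf-G\hat f\|_\infty\geq u_{k,t}(j/k)\geq\tfrac12k^{-5}.
\]
This is of order $L^{-1/4}$, which contradicts the last assertion of \cite[Theorem 5.5]{XCKB}.

\section{Appendix: The Rate without Assumption A}
The rate $L^{-1/2}$ does hold for each sufficiently smooth input if $\Lambda$ grows with $L$ and the sampling law stays fixed. Meeting Assumption B may then require $N$ to grow as well.

\begin{theorem}
Let $s_0>n/2$ and $s>s_0+n$, and let $T$ be linear and bounded on $\calH_a^{s_0}$. Take $\Lambda=\{|\beta|\leq M_0\}$ with $M_0\geq L^{1/(s-s_0)}$. In \eqref{encoder}, draw the probes from the law $\rho$ with Lebesgue density proportional to $(1+a|z|^2)^{s_0-s}$, and put $q=d\mu/d\rho$. For each $R>0$ there is a neural operator $G$ such that
\[
\E\|Tf-G\hat f\|_\infty\leq C\|T\|\,(R+\sigma(Pf))\,L^{-1/2}
\]
whenever $\|f\|_{(s)}\leq R$ and Assumption B holds for $Pf$. The constant $C$ depends only on $n,a,s,s_0$.
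\end{theorem}
\begin{proof}
The density is integrable because $s-s_0>n$. With $t=a|z|^2$ we have $q=C(1+t)^{s-s_0}e^{-t}$. Since $\sum_{|\beta|=k}|e_\beta(z)|^2=t^k/k!$, the moment bounds for the Poisson law give
\[
\|\phi(z)\|_{(s_0)}^2\leq C\sum_{k\geq0}(1+k)^{s_0}\frac{t^k}{k!}\leq C(1+t)^{s_0}e^t.
\]
Inequality \eqref{second} used only $q\,d\rho=d\mu$ about the sampling law. With $g=Pf$ it yields
\[
\E\|\hat f-g\|_{(s_0)}^2\leq\frac CL\int(1+t)^s\left(|\calB_ag|^2+\sigma(g)^2\right)d\mu\leq\frac CL\left(\|g\|_{(s)}^2+\sigma(g)^2\right).
\]
For the last step, monomials are orthogonal for radial weights, and under $|e_\beta|^2d\mu$ the variable $t$ has the Gamma law of shape $n+|\beta|$. Thus $\int(1+t)^s|e_\beta|^2d\mu\leq C(1+\lambda_\beta)^s$.

Apply Lemma \ref{network} with $r=s_0$, $\kappa=S_{s_0}\|T\|$ and $\epsilon=\|T\|RL^{-1/2}$. Then add \eqref{tail}, in which $\tau\leq C\|T\|L^{-1/2}$ by the choice of $M_0$.
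\end{proof}

\begin{thebibliography}{10}
\bibitem{CC} T. Chen and H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, {\it IEEE Trans. Neural Networks} 6 (1995), 911--917.
\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods, {\it SMAI J. Comput. Math.} 3 (2017), 181--203.
\bibitem{Folland} G. B. Folland, {\it Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{GNT} R. Gruhlke, A. Nouy and P. Trunschke, Optimal sampling for stochastic and natural gradient descent, arXiv:2402.03113.
\bibitem{Kunsch} R. J. Kunsch, Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods, arXiv:1712.03843.
\bibitem{LMK} S. Lanthaler, S. Mishra and G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, arXiv:2102.09618.
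\bibitem{LA} R. Levie and H. Avron, Randomized signal processing with continuous frames, arXiv:1808.08810.
\bibitem{PU} R. Parhi and M. Unser, Modulation spaces and the curse of dimensionality, {\it Proc. Sampling Theory and Applications}, 2023.
\bibitem{XCKB} J. Xu, J. Castrill\'on-Cand\'as, M. Kon and Q. Bai, The Segal-Bargmann transform in neural partial differential equations, arXiv:2610.24497.
\bibitem{Yarotsky} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, {\it Proc. Conference on Learning Theory}, 2018; section numbers refer to arXiv:1802.03620.
\end{thebibliography}
\end{document}
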